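# Occam's razor with gradient labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Occam bound improves when each training example carries the gradient of the target as well as its value. Consider Gaussian inputs, a 1-Lipschitz target and an arbitrary class of $e^q$ hypotheses. With values alone, excess squared error $\varepsilon$ requires $\Omega(q)$ examples in the worst case. With gradients, we show that the worst-case number is $\Theta_\varepsilon(q^{1-1/\lfloor1/\varepsilon\rfloor})$, for every $\varepsilon\in(0,1)$ such that $1/\varepsilon$ is not an integer. The upper bound is independent of the dimension and uses random examples with noisy labels. The lower bound holds even for exact, adaptively chosen evaluations. We give applications to non-Gaussian inputs, network distillation and functions on the Boolean cube.

## 1 Introduction

Gradient labels are available in many regression problems. Backpropagation supplies them when one network is distilled into another [5], and adjoint solvers supply them when the target is the output of a simulation [1, 12]. Training on such labels, known as Sobolev training, often saves data in experiments. Its theory is much less developed than that of ordinary supervised learning. There, Occam's razor [3] says that $O(q)$ examples suffice, at fixed accuracy and with bounded loss, for any class of $e^q$ hypotheses. To our knowledge, no better bound for general classes is known when gradients are observed. Fisher, Li, Marzouk and Schorlepp [8] recently pointed out that theory has not established which prediction problems provably benefit from gradient data.

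This paper settles the worst-case form of the question under Gaussian inputs, by finding the gradient analogue of the Occam bound. We prove the following results.

- For every class of at most $e^q$ functions, in any dimension, $O_\varepsilon(q^{1-1/k})$ examples with gradient labels give excess squared error $\varepsilon$, where $k=\lfloor1/\varepsilon\rfloor$. The target only needs a gradient of mean square at most one. It need not belong to the class, and its labels may be noisy.
- This order is optimal whenever $1/\varepsilon$ is not an integer. Thus the optimal exponent passes through the values $0,\frac12,\frac23,\frac34,\dots$ as $\varepsilon$ decreases. It does not improve if the target is smooth and 1-Lipschitz, the labels are exact, and the learner chooses its inputs adaptively.
- Sublinear bounds also hold for uniform, strongly log-concave and Boolean inputs. As a further application, a Lipschitz network of fixed depth with $p$ bounded parameters can be learned from $\widetilde O_\varepsilon(p^{1-\varepsilon})$ Gaussian examples.

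All these results concern sample size. Our estimator is not computationally efficient.

Earlier guarantees treat particular models. Czarnecki et al. [5] show that gradients reduce the number of points needed to identify some parametric families. For sparse polynomial expansions, gradients improve the recovery conditions [12] and give a stronger error norm at the same asymptotic sample size [1]. Random feature models are analyzed in [8], and estimated gradients are used to reduce the dimension of multi-index models in [6].

The closest work is that of Amsel et al. [2]. They approximate a matrix from a family of size $e^q$ using $\widetilde O(\sqrt q)$ exact, adaptively chosen matrix-vector products, and prove a nearly matching lower bound. Such products are gradients of a bilinear form, so their setting corresponds to degree two. Their error is relative, whereas ours is additive. Lemma 3.3 builds on their idea of evaluating products on one side through a sketch taken on the other. Our setting differs in that the target is not a polynomial, the labels are noisy, and no input can be chosen.

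Section 2 fixes the model and recalls Hermite expansions. Section 3 proves the lower and upper bounds. Section 4 contains the applications, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Problem setup

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $\|\cdot\|$ for the $L^2(\gamma)$ norm of a scalar or vector-valued function, and $|\cdot|$ for the Euclidean norm of a vector or tensor. Mutual information is measured in nats. The letter $C$ denotes absolute constants.

The learner receives $n$ independent copies of a triple $(x,u,y)$, consisting of an input, a value label and a gradient label.

**Assumption 2.1.** The law of $(x,u,y)$ has the following properties.

- The input $x$ has law $\gamma$.
- There is a target $f\in H^1(\gamma)$ with $\|\nabla f\|\le1$, $\mathbb E[u\mid x]=f(x)$ and $\mathbb E[y\mid x]=\nabla f(x)$.
- The noise satisfies $\mathbb E(u-f(x))^2\le1$ and $\mathbb E|y-\nabla f(x)|^2\le1$.

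Exact labels of a 1-Lipschitz function satisfy this assumption. The law of the noise is unknown and may depend on $x$. Note that the last condition bounds the total variance of the gradient noise over all coordinates.

**Definition 2.1 (Sample complexity).** For $q\ge1$ and $\varepsilon\in(0,1)$, let $N(q,\varepsilon)$ be the least $n\ge1$ with the following property. For every $d$ and every nonempty $\mathcal F\subset L^2(\gamma)$ with $|\mathcal F|\le e^q$, some estimator $\hat f$ based on $n$ examples satisfies

$$\mathbb E\|\hat f-f\|^2\le\min_{g\in\mathcal F}\|g-f\|^2+\varepsilon\tag{2.1}$$

under every law obeying Assumption 2.1. The estimator may be randomized and need not take values in $\mathcal F$.

### 2.2 Hermite expansions

For a tensor $A$ and vectors $\mathbf z=(z_1,\dots,z_j)$, let $A[\mathbf z]$ be the contraction of its first $j$ indices with these vectors. If the $z_i$ are independent standard Gaussians, then

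$$\mathbb E|A[\mathbf z]|^2=|A|^2,\qquad \mathbb E|A[\mathbf z]|^4\le3^j|A|^4.\tag{2.2}$$

The case $j=1$ is a direct computation, and the general case follows by iteration.

Write $f=\sum_{j\ge0}f_j$ for the orthogonal decomposition by Hermite degree. We use the following standard facts [10].

**(H1)** There is a polynomial $h_j$ with values in the symmetric tensors of order $j$, equal to $x^{\otimes j}/\sqrt{j!}$ plus terms of lower degree. The map $A\mapsto\langle A,h_j\rangle$ is an isometry from these tensors onto the Hermite space of degree $j$. Hence $f_j=\langle A_j(f),h_j\rangle$, where $A_j(f)=\mathbb E[f(x)h_j(x)]$.

**(H2)** For $f\in H^1(\gamma)$,
$$\mathbb E[\nabla f(x)\otimes h_{j-1}(x)]=\sqrt j\,A_j(f),\qquad\|\nabla f\|^2=\sum_jj\|f_j\|^2.$$
In particular, $f_{>k}=\sum_{j>k}f_j$ satisfies $\|f_{>k}\|^2\le\|\nabla f\|^2/(k+1)$.

**(H3)** If $0<a<1$ and $\xi\sim\gamma$, then $\mathbb E_\xi f(ax+\sqrt{1-a^2}\,\xi)=\sum_ja^jf_j(x)$ in $L^2(\gamma)$.

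**(H4)** A polynomial $p$ of degree at most $j$ satisfies $\mathbb Ep(x)^4\le9^j\|p\|^4$.

## 3 Error estimates for learning with gradient labels

We begin with the lower bound, which explains the exponent. A $k$-linear form in blocks of $s$ variables has $s^k$ coefficients, while its gradient has only $ks$ entries. For matrices, this count underlies the lower bound of [2]. We also need to make the form globally Lipschitz without losing variance or revealing much more information.

**Theorem 3.1 (Lower bound).** *Let $k\ge1$ be an integer and $0<\varepsilon<1/k$. There is $c=c(k,\varepsilon)>0$ such that, for every sufficiently large $q$, some class of size at most $e^q$ has the following property. Any learner that evaluates $f$ and $\nabla f$ exactly at $n\le cq^{1-1/k}$ adaptively chosen points violates (2.1) for some smooth 1-Lipschitz target.*

*For learners that evaluate only $f$, the corresponding statement holds with $n\le cq$, for every $\varepsilon<1$.*

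*Proof.* Choose $\alpha\in(0,1/2)$ so small that the numbers
$$\lambda=(1+3\alpha)^{-1/2},\qquad b=\lambda\sqrt{(1-2\alpha)/k}-\alpha$$
satisfy $b>0$ and $b^2>\varepsilon+4\alpha^2$. Put
$$s=\lfloor(q/\ln(5/\alpha))^{1/k}\rfloor,\qquad M=s^k,\qquad d=ks.$$
Asymptotic notation in this proof refers to $s\to\infty$ with $k$ and $\alpha$ fixed.

Split $x$ into blocks $x^1,\dots,x^k\in\mathbb R^s$. For $A\in(\mathbb R^s)^{\otimes k}$, define
$$p_A(x)=\frac{A[x^1,\dots,x^k]}{\sqrt{kM}},\qquad\text{so that}\qquad\|p_A\|=\frac{|A|}{\sqrt{kM}}.$$
Let $\mathcal F$ consist of the functions $\lambda p_B$, where $B$ ranges over an $\alpha\sqrt M$-net of the ball of radius $2\sqrt M$. By the volume bound, we can take $|\mathcal F|\le(5/\alpha)^M\le e^q$.

*The targets.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1+\alpha]$ and to $0$ on $[1+2\alpha,\infty)$. Let $\psi$ be smooth, with $0\le\psi'\le1$, $|\psi|\le2s^{1/4}$, and $\psi(t)=t$ for $|t|\le s^{1/4}$. Set
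$$f_A(x)=\lambda\,\psi(p_A(x))\,\chi(|\nabla p_A(x)|^2)\,\chi(|x|^2/d).$$

Give $A$ independent standard Gaussian entries. The supremum of $|A[v^1,\dots,v^k]|$ over unit vectors is at most twice its maximum over $1/(2k)$-nets, each with at most $(5k)^s$ points. By a union bound, it is $O(\sqrt s)$ with probability $1-o(1)$. On this event, $\nabla^2p_A$ has operator norm $O(s^{-1/2})$ throughout the ball $|x|^2\le2d$. Both cutoff factors then have gradient $O(s^{-1/2})$ on the support of $f_A$. For large $s$, it follows that
$$\sup_x|\nabla f_A(x)|\le\lambda\sqrt{1+2\alpha}+O(s^{-1/4})\le1.$$

Next take $x\sim\gamma$ independent of $A$. Given $x$, the variable $|\nabla_{x^i}p_A(x)|^2$ has the law of
$$\frac1k\cdot\frac{Z}{s}\prod_{j\ne i}\frac{|x^j|^2}{s},$$
where $Z$ is chi-squared with $s$ degrees of freedom. Thus $|\nabla p_A(x)|^2\to1$ in probability. Also $|x|^2/d\to1$ in probability and $\mathbb Ep_A(x)^4=O(1)$. Hence $f_A(x)=\lambda p_A(x)$ with probability $1-o(1)$. Since $|f_A-\lambda p_A|\le|p_A|$ everywhere, Cauchy–Schwarz gives $\mathbb E\|f_A-\lambda p_A\|^2\to0$.

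Call $A$ good if $f_A$ is 1-Lipschitz, $|A|\le2\sqrt M$, and $\|f_A-\lambda p_A\|\le\alpha$. Then $A$ is good with probability $1-o(1)$, and for good $A$ the target $f_A$ is within $2\alpha$ of $\mathcal F$.

*The information revealed.* The labels at a point $x$ are determined by $p_A(x)$, $\nabla p_A(x)$ and $\nabla^2p_A(x)\nabla p_A(x)$. The last vector is linear in $A$ once $\nabla p_A(x)$ is known. So the learner can be simulated using $n(2d+1)$ adaptive linear measurements of $A$. For small enough $c$, this number is at most $\alpha M$.

By induction on the measurements, the conditional law of $A$ given their outcomes and the learner's randomness is Gaussian. Its covariance is an orthogonal projection of rank at least $(1-\alpha)M$. Let $\lambda p_{\hat A}$ be the orthogonal projection of $\hat f$ onto the space of all $p_B$. Then $|A-\hat A|^2$ stochastically dominates a chi-squared variable with $\lceil(1-\alpha)M\rceil$ degrees of freedom. It therefore exceeds $(1-2\alpha)M$ with probability $1-o(1)$.

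Consequently, with probability $1-o(1)$, the tensor $A$ is good and $\|\hat f-f_A\|\ge b$. Some good $A$ thus satisfies
$$\mathbb E\|\hat f-f_A\|^2\ge(1-o(1))b^2>4\alpha^2+\varepsilon,$$
which violates (2.1).

For values alone, take $k=1$ and use the linear targets $\lambda p_A$. They are 1-Lipschitz with probability $1-o(1)$. Each evaluation is one linear measurement, so the same argument applies for $n\le\alpha M$. ∎

A matching upper bound cannot hold for every hypothesis that fits the labels. Let $\mathcal F$ contain the zero function and the $d$ functions $\max(x_i,0)$, and let $f=0$. Suppose $n\le\frac12\log_2d$. With probability at least $1-e^{-\sqrt d}$, some coordinate is negative in every example. The corresponding hypothesis fits all values and gradients, yet has squared error $1/2$. We therefore work with posterior means in place of uniform convergence.

### 3.1 A Bayesian error estimate

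Fix $k\ge2$ and write $\ell=k-1$. Call a law $P$ of a pair $(x,y)$ *admissible* if $x\sim\gamma$, $\mathbb E_P|y|^2\le1$, and the order-$k$ tensor
$$T_P=\mathbb E_P[y\otimes h_\ell(x)]$$
is symmetric. By (H2), symmetry holds whenever $\mathbb E_P[y\mid x]$ is the gradient of a function in $H^1(\gamma)$. Bessel's inequality gives $|T_P|\le1$. Finite mixtures of admissible laws are admissible.

In this subsection, $P$ is drawn from a prior on finitely many admissible laws. Given $P$, the pairs $(x,y),(x_1,y_1),(x_2,y_2),\dots$ are independent with law $P$. Let $S_n=(x_i,y_i)_{i\le n}$. Let $\theta$ be a function of $P$, and let $\Theta$ be the set of values it takes with positive probability. Later, $\theta$ will identify the best hypothesis. We write
$$T=T_P,\qquad\bar T_\theta=\mathbb E[T\mid\theta],\qquad\operatorname{mmse}(U\mid Z)=\mathbb E\big|U-\mathbb E[U\mid Z]\big|^2.$$

Our goal is to show that $S_n$ predicts $T$ nearly as well as $\theta$ does. At some time before $n$, a fresh example reveals at most $r=q/n$ nats about $\theta$. We deduce that a random contraction of $\bar T_\theta$ with one free index has a description of length $O(r)$. By symmetry, each further free index multiplies this length by $O(r)$. The tensor $\bar T_\theta[z]$ therefore has a description of length $O(r^{k-1})$, which that many scalar labels $z\cdot y$ can replace. The balance $n=(q/n)^{k-1}$ gives the exponent.

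**Definition 3.1 (Quantization error).** For $1\le j\le k-1$ and $R\ge0$, let
$$D_j(R)=\mathbb E_{\mathbf z}\min_\Pi\mathbb E_\theta\Big|\bar T_\theta[\mathbf z]-\mathbb E_\theta\big[\bar T_\theta[\mathbf z]\mid\Pi\big]\Big|^2.$$
Here $\mathbf z$ consists of $k-j$ independent standard Gaussian vectors. The minimum is over partitions $\Pi$ of $\Theta$ into at most $e^R$ cells, and the inner conditional expectation is the mean over the cell containing $\theta$.

There are finitely many partitions, so a minimizer can be chosen measurably in $\mathbf z$.

The first lemma converts an information bound into a short list. The conversion uses rejection sampling, as in Harsha, Jain, McAllester and Radhakrishnan [9].

**Lemma 3.2 (One free index).** *Suppose $I(\theta;y\mid x)\le r$, where $r\ge1$. For $0<\delta\le1/2$, put*
$$J=\lceil(2e^\ell/\delta)^k\rceil,\qquad R=16\cdot3^\ell Jr/\delta^2.$$
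*Then $D_1(R)\le3\delta$.*

*Proof.* Let $\mathbf z=(z_1,\dots,z_\ell)$ be independent standard Gaussians, independent of $\theta$, and put $U=\bar T_\theta[\mathbf z]$.

*Step 1: an estimate of $U$ that carries little information.* The following experiment is used only in the analysis. Set $a^2=\delta/(2e^\ell)$ and $\kappa^2=\ell^\ell/\ell!\le e^\ell$. Draw independent uniform signs $\sigma_1,\dots,\sigma_\ell$ and an independent $\xi\sim\gamma$. Put
$$\zeta=\ell^{-1/2}\sum_i\sigma_iz_i,\qquad x'=a\zeta+\sqrt{1-a^2}\,\xi.$$
Draw $y'$ from the conditional law of $y$ given $\theta$ and $x=x'$. The input $x'$ is standard Gaussian and independent of $\theta$, so $(\theta,x',y')$ has the law of $(\theta,x,y)$. Define
$$W=\kappa a^{-\ell}\sigma_1\cdots\sigma_\ell\,y',\qquad\text{so that}\qquad\mathbb E|W|^2\le\kappa^2a^{-2\ell}.$$

Let $v(x)=\mathbb E[y\mid\theta,x]$, which satisfies $\|v\|\le1$ for each $\theta$. By (H3),
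$$\mathbb E[W\mid\theta,\mathbf z]=\kappa\sum_ja^{j-\ell}\,\mathbb E_\sigma[\sigma_1\cdots\sigma_\ell\,v_j(\zeta)].$$
The average over signs annihilates polynomials of degree less than $\ell$. The leading part of $v_\ell(\zeta)$ is $\bar T_\theta[\zeta,\dots,\zeta]/\sqrt{\ell!}$. Hence the term $j=\ell$ equals $\kappa\sqrt{\ell!}\,\ell^{-\ell/2}U=U$. For fixed signs, $\zeta$ is standard Gaussian. By Jensen's inequality and orthogonality, the sum of the terms $j>\ell$ therefore has mean square at most $\kappa^2a^2$.

Repeat the experiment $J$ times, independently given $(\theta,\mathbf z)$, and let $V$ be the average of the copies of $W$. Since $J\ge a^{-2k}$,
$$\mathbb E|V-U|^2\le\kappa^2a^2+\kappa^2a^{-2\ell}/J\le\delta.\tag{3.1}$$
Let $\omega$ collect $\mathbf z$ and all the copies of the signs and of $\xi$. It is independent of $\theta$, and the labels $y'_1,\dots,y'_J$ are independent given $(\theta,\omega)$. Thus
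$$I(\theta;V\mid\mathbf z)\le I(\theta;y'_1,\dots,y'_J\mid\omega)\le\sum_{i=1}^JI(\theta;y'_i\mid\omega)=J\,I(\theta;y\mid x)\le Jr.\tag{3.2}$$

*Step 2: a short list.* Put $\beta=3^{-\ell}\delta^2$ and $\tau=R/2$. Let $Q_{\mathbf z}$ be the law of $V$ given $\mathbf z$. Let $\rho=\rho_{\theta,\mathbf z}$ be the density, with respect to $Q_{\mathbf z}$, of the law of $V$ given $(\theta,\mathbf z)$.

By (3.2), $\mathbb E\ln\rho(V)\le Jr$. The negative part of $\ln\rho(V)$ has mean at most $1/e$, because $t\ln(1/t)\le1/e$. Markov's inequality gives
$$\mathbb P(\rho(V)>e^\tau)\le(Jr+1)/\tau\le\beta/4.$$
Call $(\theta,\mathbf z)$ regular if $\mathbb P(\rho(V)\le e^\tau\mid\theta,\mathbf z)\ge1/2$. The pair is irregular with probability at most $\beta/2$.

Given $\mathbf z$, draw $K=\lceil2\tau e^\tau\rceil$ independent points $V_1,\dots,V_K$ from $Q_{\mathbf z}$, independently of $\theta$. Accept $V_i$ with probability $e^{-\tau}\rho(V_i)\mathbf 1\{\rho(V_i)\le e^\tau\}$. For a regular pair, each trial succeeds with probability at least $e^{-\tau}/2$. So all trials fail with probability at most $e^{-\tau}\le\beta/2$.

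Given a regular pair and at least one success, the first accepted point has the conditional law of $V$ restricted to $\{\rho\le e^\tau\}$ and renormalized. This law is at most twice the law of $V$ given $(\theta,\mathbf z)$. In the remaining cases, which have probability at most $\beta$, approximate $U$ by $0$. By (3.1), (2.2) and Cauchy–Schwarz,
$$\mathbb E\operatorname{dist}\big(U,\{0,V_1,\dots,V_K\}\big)^2\le2\delta+(\beta\,\mathbb E|U|^4)^{1/2}\le3\delta.$$
For fixed $\mathbf z$ and a fixed list, assignment to the nearest point partitions $\Theta$ into at most $K+1\le e^R$ cells. Replacing each list point by the mean of its cell does not increase the error. ∎

The next lemma is the main use of symmetry. It combines the two-sided sketching idea of [2] with the lower half of the Johnson–Lindenstrauss estimate [11].

**Lemma 3.3 (Adding a free index).** *Let $1\le j\le k-2$, $R,R'\ge0$ and $0<\delta<1$. For every integer $m\ge8R+4\ln(1/\delta)$,*
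$$\sqrt{2D_{j+1}(mR')}\le2\sqrt{2D_j(R')}+6\sqrt{D_1(R)}+2\sqrt\delta.$$

*Proof.* Take independent standard Gaussian vectors
$$\mathbf z=(z_1,\dots,z_{k-j-1}),\qquad\mathbf w=(w_1,\dots,w_j),\qquad g_1,\dots,g_m,$$
all independent of $\theta$. Let $G$ be the matrix with rows $g_i/\sqrt m$. For each $i$, take the optimal partition in $D_j(R')$ at $(\mathbf z,g_i)$. Their common refinement $\Pi$ has at most $e^{mR'}$ cells and does not depend on $\mathbf w$.

Draw $\theta'$ from the law of $\theta$ conditioned on the cell of $\Pi$ that contains $\theta$. Given the Gaussian vectors, $\theta'$ has the same law as $\theta$. Thus each of $\theta$ and $\theta'$, taken separately, is independent of $(\mathbf z,\mathbf w,G)$.

Put $\Delta=\bar T_\theta-\bar T_{\theta'}$. The mean squared difference of two independent copies is twice their variance, so
$$\mathbb E|\Delta[\mathbf z]|^2\ge2D_{j+1}(mR'),\qquad\mathbb E|\Delta[\mathbf z,g_i]|^2\le2D_j(R').$$
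Consider the vectors $U=\bar T_\theta[\mathbf z,\mathbf w]$ and $U'=\bar T_{\theta'}[\mathbf z,\mathbf w]$. Symmetry gives
$$g_i\cdot(U-U')=\Delta[\mathbf z,g_i,\mathbf w].$$
Averaging over $\mathbf w$ by (2.2), we obtain
$$\mathbb E|U-U'|^2\ge2D_{j+1}(mR'),\qquad\mathbb E|G(U-U')|^2\le2D_j(R').\tag{3.3}$$

Now take the optimal partition in $D_1(R)$ at $(\mathbf z,\mathbf w)$. Its cell means form a set $L\subset\mathbb R^d$ of at most $e^R$ points, which is independent of $G$. Let $V,V'\in L$ be the means of the cells containing $\theta,\theta'$. Then $\mathbb E|V|^2\le1$, and the independence noted above gives
$$\mathbb E|G(U-V)|^2=\mathbb E|U-V|^2=D_1(R).$$
The same statements hold for $U'$ and $V'$.

Let $\mathcal E$ be the event that $|G(v-v')|\ge|v-v'|/2$ for all $v,v'\in L$. A chi-squared variable with $m$ degrees of freedom is below $m/4$ with probability at most $e^{-m/4}$. Hence
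$$\mathbb P(\mathcal E^c\mid\mathbf z,\mathbf w)\le e^{2R-m/4}\le\delta.$$
Given $(\mathbf z,\mathbf w)$, each of $V$ and $V'$ is separately independent of $\mathcal E$. Therefore $\mathbb E|V|^2\mathbf 1_{\mathcal E^c}\le\delta$, and likewise for $V'$. Finally, we have the pointwise bound
$$\begin{aligned}|U-U'|\le{}&|U-V|+|U'-V'|+(|V|+|V'|)\mathbf 1_{\mathcal E^c}\\&+2\big(|G(U-U')|+|G(U-V)|+|G(U'-V')|\big).\end{aligned}$$
Take root mean squares and apply (3.3). ∎

The last two steps use the chain rule to find a time at which a new observation carries little information. This is a standard device in density estimation [14] and correlation rounding [13].

**Lemma 3.4 (Replacing a short description by examples).** *For all $R\ge0$ and $n\ge1$,*
$$\operatorname{mmse}(T\mid S_n)\le\operatorname{mmse}(T\mid\theta)+D_{k-1}(R)+2\cdot3^k(R/n)^{1/4}.$$

*Proof.* Let $z\sim\gamma$ be independent of everything else, and put $B=T[z]$. Let $c$ index the cell containing $\theta$ in the optimal partition in $D_{k-1}(R)$ at $z$. By (2.2) and orthogonality of conditional expectations,
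$$\begin{aligned}\operatorname{mmse}(B\mid S_n,z)&=\operatorname{mmse}(T\mid S_n),\\\operatorname{mmse}(B\mid c,z)&=\operatorname{mmse}(T\mid\theta)+D_{k-1}(R).\end{aligned}\tag{3.4}$$
Since $I(c;S_n\mid z)\le R$, some $0\le t<n$ satisfies $I(c;x_{t+1},y_{t+1}\mid S_t,z)\le R/n$.

Let $\mu_0$ and $\mu_1$ be the laws of $(x_{t+1},y_{t+1})$ given $(S_t,z)$ and given $(S_t,z,c)$, respectively. Both have input marginal $\gamma$. Let $\nu$ be the total mass of the measure $|\mu_1-\mu_0|$. Pinsker's and Jensen's inequalities give $\mathbb E\nu\le\sqrt{2R/n}$. Define
$$\Delta=\mathbb E[B\mid S_t,z,c]-\mathbb E[B\mid S_t,z]=\int(z\cdot y)\,h_\ell(x)\,d(\mu_1-\mu_0)$$
and
$$\Sigma=\int(z\cdot y)^2\,d(\mu_0+\mu_1).$$
The variable $\Sigma$ is a sum of two conditional expectations of $z^{\mathsf T}\mathbb E_P[yy^{\mathsf T}]z$. This quadratic form has second moment at most $3$ by (2.2), so $\mathbb E\Sigma^2\le12$.

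When $\Delta\ne0$, the polynomial $p=\langle\Delta/|\Delta|,h_\ell\rangle$ has norm one. Hölder's inequality with exponents $2,4,4$, together with (H4), gives
$$|\Delta|\le\int|z\cdot y|\,|p(x)|\,d|\mu_1-\mu_0|\le\Sigma^{1/2}(2\cdot9^\ell)^{1/4}\nu^{1/4}.$$
Squaring and applying Cauchy–Schwarz, we get
$$\mathbb E|\Delta|^2\le\sqrt{24}\,3^\ell(2R/n)^{1/4}\le2\cdot3^k(R/n)^{1/4}.$$
Additional conditioning never increases the mean squared error. Therefore
$$\begin{aligned}\operatorname{mmse}(B\mid S_n,z)&\le\operatorname{mmse}(B\mid S_t,z)\\&=\operatorname{mmse}(B\mid S_t,z,c)+\mathbb E|\Delta|^2\\&\le\operatorname{mmse}(B\mid c,z)+\mathbb E|\Delta|^2.\end{aligned}$$
Substituting (3.4) gives the claim. ∎

**Theorem 3.5 (Bayesian bound).** *Let $q\ge1$, $|\Theta|\le e^q$ and $0<\eta\le1/2$. If $n\ge(2^k/\eta)^{Ck^2}q^{1-1/k}$, then*
$$\operatorname{mmse}(T\mid S_{2n})\le\operatorname{mmse}(T\mid\theta)+3\eta.$$

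*Proof.* Suppose first that $I(\theta;y\mid x)\le r$ for some $r\ge1$. Apply Lemma 3.2 with $\delta=2^{-2k-3}\eta$. It gives $D_1(R)\le3\delta$, where
$$1/\delta\le R\le(2^k/\eta)^{Ck}r.$$
Put $m=\lceil12R\rceil$ and $e_j=(2D_j(m^{j-1}R)/\delta)^{1/2}$. Then $e_1\le3$, and Lemma 3.3 gives $e_{j+1}\le2e_j+13$. By induction, $e_j+13\le2^{j+3}$. Since $m\le13R$, we obtain
$$D_{k-1}\big((13R)^{k-1}\big)\le2^{2k+3}\delta=\eta.$$
Lemma 3.4 now yields a number $\Gamma=(2^k/\eta)^{Ck^2}$, independent of the prior, such that
$$\operatorname{mmse}(T\mid S_n)\le\operatorname{mmse}(T\mid\theta)+2\eta\qquad\text{whenever }n\ge\Gamma r^{k-1}.\tag{3.5}$$

For a general prior, take $n\ge(\Gamma/\eta)q^{1-1/k}$ and $r=\max\{1,q/(\eta n)\}$. These choices ensure $n\ge\Gamma r^{k-1}$. Since $I(\theta;S_n)\le q$, some $0\le t<n$ satisfies
$$I(\theta;x_{t+1},y_{t+1}\mid S_t)\le q/n.$$
Given $S_t$, the posterior is again supported on finitely many admissible laws, and later examples remain independent given $P$. By Markov's inequality, this posterior satisfies $I(\theta;y\mid x)\le r$ with probability at least $1-\eta$.

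On that event, apply (3.5) to the posterior and the next $n$ examples. On its complement, the conditional mean squared error is at most $1$. Averaging gives
$$\operatorname{mmse}(T\mid S_{2n})\le\operatorname{mmse}(T\mid S_{t+n})\le\operatorname{mmse}(T\mid\theta,S_t)+3\eta\le\operatorname{mmse}(T\mid\theta)+3\eta.\qquad∎$$

### 3.2 An upper bound for the excess risk

To remove the prior, we use the following classical result.

**Lemma 3.6 (Minimax theorem [7]).** *Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a convex set. Suppose $\Psi:\mathcal K\times\mathcal M\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal K}\sup_{\mathcal M}\Psi=\sup_{\mathcal M}\min_{\mathcal K}\Psi$.*

**Theorem 3.7 (Occam bound with gradient labels).** *Let $k\ge1$ be an integer, $q\ge1$ and $0<\eta\le1/2$. Let $\mathcal F\subset L^2(\gamma)$ be nonempty with $|\mathcal F|\le e^q$. If*
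$$n\ge(2^k/\eta)^{Ck^2}\,q^{1-1/k},$$
*then there is an estimator $\hat f$, taking values in the polynomials of degree at most $k$, such that under Assumption 2.1,*
$$\mathbb E\|\hat f-f\|^2\le\min_{g\in\mathcal F}\|g-f\|^2+\|f_{>k}\|^2+\eta\le\min_{g\in\mathcal F}\|g-f\|^2+\frac1{k+1}+\eta.$$

*Proof.* Estimate $f_0$ by the average value label. Estimate $f_1(x)=(\mathbb E\nabla f)\cdot x$ using the average gradient label. Since $\operatorname{Var}u\le2$ by (H2) and $\mathbb E|y|^2\le2$, these two estimates have total mean squared error at most $4/n\le\eta/2$.

Fix $2\le j\le k$ and put $\eta'=\eta/(10k)$. Replace each gradient label by $(y+\xi/\sqrt d)/\sqrt3$, with a fresh $\xi\sim\gamma$. The resulting law of the input and gradient label has a density. It is admissible at order $j$, with tensor $\sqrt{j/3}\,A_j(f)$. Define
$$\mathcal T=\{\sqrt{j/3}\,A_j(g):g\in\mathcal F\}.$$

Let $\mathcal K$ be the set of measurable maps from $(\mathbb R^{2d})^n$ to the unit ball of symmetric tensors of order $j$. Regard it as a subset of $L^2$ of the standard Gaussian measure on $(\mathbb R^{2d})^n$. It is bounded, closed and convex, hence weakly compact. Let $\mathcal M$ be the set of finitely supported priors on admissible laws that have a density. Put
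$$\Psi(\hat T,\pi)=\mathbb E_{P\sim\pi}\Big[\mathbb E_{S_n\sim P^n}|\hat T(S_n)-T_P|^2-\min_{B\in\mathcal T}|B-T_P|^2\Big].$$
This is affine in $\pi$ and convex in $\hat T$. By absolute continuity and bounded convergence, it is norm continuous in $\hat T$. It is therefore weakly lower semicontinuous.

For a given $\pi$, let $\theta$ be an element of $\mathcal T$ nearest to $T_P$. Then
$$\operatorname{mmse}(T\mid\theta)\le\mathbb E\min_{B\in\mathcal T}|B-T_P|^2.$$
The posterior mean $\mathbb E[T\mid S_n]$ belongs to $\mathcal K$. If $C$ is large enough, Theorem 3.5 applies with $j$, $\eta'$ and $\lfloor n/2\rfloor$ in place of $k$, $\eta$ and $n$. It gives $\min_{\mathcal K}\Psi(\cdot,\pi)\le3\eta'$.

By Lemma 3.6, a single $\hat T$ achieves this bound for every prior in $\mathcal M$, including every point mass. Set $\hat f_j=\sqrt{3/j}\,\langle\hat T,h_j\rangle$. By (H1),
$$\mathbb E\|\hat f_j-f_j\|^2\le\min_{g\in\mathcal F}\|g_j-f_j\|^2+\frac{9\eta'}j\le\min_{g\in\mathcal F}\|g_j-f_j\|^2+\frac\eta{2k}.$$
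Take $\hat f=\sum_{j\le k}\hat f_j$ and sum over the orthogonal degrees. The sum of the minima is at most $\min_g\|g-f\|^2$, which proves the first inequality. The second follows from (H2). ∎

**Corollary 3.8 (Sharp sample complexity).** *Let $\varepsilon\in(0,1)$ and $k=\lfloor1/\varepsilon\rfloor$. Then $N(q,\varepsilon)=O_\varepsilon(q^{1-1/k})$, and in particular $N(q,\varepsilon)=O_\varepsilon(q^{1-\varepsilon})$. If $1/\varepsilon$ is not an integer, then*
$$N(q,\varepsilon)=\Theta_\varepsilon\big(q^{1-1/k}\big).$$

*Proof.* For the upper bound, use Theorem 3.7 with $\eta=\varepsilon-1/(k+1)$. If $1/\varepsilon$ is not an integer, then $\varepsilon<1/k$, so Theorem 3.1 gives the lower bound for large $q$. For bounded $q$, use $N\ge1$. ∎

## 4 Applications to other distributions and models

### 4.1 Non-Gaussian inputs

Some condition on the input law is necessary. On $q$ well-separated points, every sign pattern extends to a 1-Lipschitz function whose gradient vanishes at those points, so gradients give no help. The upper bound does extend to Lipschitz images of a Gaussian.

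**Corollary 4.1.** *Let $\mu$ be a known, absolutely continuous law that is the image of a standard Gaussian under a $\Lambda$-Lipschitz map $\Phi$. For any class of at most $e^q$ functions in $L^2(\mu)$ and any 1-Lipschitz target, $O_\varepsilon(q^{1-\varepsilon})$ examples from $\mu$ with exact values and gradients give expected excess squared error at most $\Lambda^2\varepsilon$.*

*Proof.* Given an input $x$, draw a standard Gaussian $\xi$ conditionally on $\Phi(\xi)=x$. The function $F=f\circ\Phi/\Lambda$ is 1-Lipschitz. By Rademacher's theorem and absolute continuity of $\mu$, almost surely
$$\nabla F(\xi)=D\Phi(\xi)^{\mathsf T}\nabla f(x)/\Lambda.$$
We can thus simulate Gaussian examples for $F$. Apply Corollary 3.8 to the class $\{g\circ\Phi/\Lambda:g\in\mathcal F\}$, and return
$$\hat f(x)=\Lambda\,\mathbb E_\xi[\hat F(\xi)\mid\Phi(\xi)=x].$$
Jensen's inequality gives the bound. ∎

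By Caffarelli's contraction theorem [4], every density $e^{-V}$ with $\nabla^2V\succeq I$ is such an image with $\Lambda=1$. The uniform law on $[-\sqrt3,\sqrt3]^d$ is such an image with $\Lambda^2=6/\pi$, through the coordinatewise Gaussian distribution function.

The proof of Theorem 3.1 also applies to this uniform law. It uses only that the input coordinates are independent, with mean zero, variance one and bounded fourth moments. Hence the optimal exponent on the cube is also $1-\Theta(\varepsilon)$ as $\varepsilon\to0$.

### 4.2 Distillation of neural networks

**Corollary 4.2.** *Let $\{g_w:w\in[-1,1]^p\}$ satisfy $\|g_w-g_{w'}\|\le H|w-w'|_\infty$, where $H\ge2$. Under Assumption 2.1, any target in this family can be learned to expected squared error $\varepsilon$ from $O_\varepsilon((p\ln H)^{1-\varepsilon})$ examples.*

*Proof.* Let $k=\lfloor1/\varepsilon\rfloor$ and $\eta=\frac12(\varepsilon-\frac1{k+1})$. A parameter grid of spacing at most $\sqrt\eta/H$ gives a class with $q=O_\varepsilon(p\ln H)$ and squared approximation error at most $\eta$. Apply Theorem 3.7 and use $1/k\ge\varepsilon$. ∎

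Consider ReLU networks with $L$ layers and parameters in $[-1,1]$, whose widths, including the input dimension, are at most $W$. Changing one layer at a time shows that $H=L(W+1)^{L+1}$ is valid. A 1-Lipschitz teacher with this architecture can therefore be learned from
$$O_\varepsilon\big((pL\ln(W+1))^{1-\varepsilon}\big)$$
examples. At fixed depth and accuracy, this is sublinear in the number of parameters.

### 4.3 Functions on the Boolean cube

For $f:\{-1,1\}^d\to\mathbb R$, write $f(x)=\sum_Sc_Sx^S$ with $x^S=\prod_{i\in S}x_i$. Let $\partial_if$ be the derivative of this multilinear polynomial. The derivatives at $x$ are determined by the values of $f$ at $x$ and its neighbors. The total influence is $\sum_i\mathbb E(\partial_if)^2=\sum_S|S|c_S^2$.

**Corollary 4.3.** *Let $k=\lfloor1/\varepsilon\rfloor$. A target of total influence at most one, belonging to a known class of size at most $e^q$, can be learned to expected squared error $\varepsilon$ from $O_\varepsilon(q^{1-1/k})$ uniform examples labelled with values and derivatives.*

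*Proof.* Couple $x$ with $\xi\sim\gamma$ so that, given $\xi$, the $x_i$ are independent with means $\tanh\xi_i$. Then $x$ is uniform, and the learner can sample $\xi$ given $x$. Define
$$F(\xi)=\mathbb E[f(x)\mid\xi]=\sum_Sc_S\prod_{i\in S}\tanh\xi_i.$$
The labels $u=f(x)$ and $y_i=\tanh'(\xi_i)\,\partial_if(x)$ are unbiased for $F(\xi)$ and $\partial_iF(\xi)$. They satisfy $\operatorname{Var}u\le1$ and $\mathbb E|y|^2\le1$, so Assumption 2.1 holds.

The monomials $\xi^S$ are orthonormal, and $\mathbb E[F(\xi)\xi^S]=b^{|S|}c_S$, where $b=\mathbb E[\xi_1\tanh\xi_1]\in(0,1)$. Apply Theorem 3.7 to the transformed class with $\eta=b^{2k}(\varepsilon-\frac1{k+1})$. Since $\hat F$ has degree at most $k$, this gives
$$\mathbb E\Big\|\hat F-\sum_{j\le k}F_j\Big\|^2\le\eta.$$
Estimate $c_S$ by $b^{-|S|}\mathbb E_\xi[\hat F(\xi)\xi^S]$ for $|S|\le k$, and by zero otherwise. By Bessel's inequality and the influence bound, the expected squared error is at most $b^{-2k}\eta+1/(k+1)=\varepsilon$. ∎

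## 5 Conclusion

Under Gaussian inputs, gradient labels reduce the worst-case sample complexity of a class of size $e^q$ to order $q^{1-1/\lfloor1/\varepsilon\rfloor}$. Noisy random examples attain this order. When $1/\varepsilon$ is not an integer, exact adaptive evaluations cannot improve it.

Several questions remain. At $\varepsilon=1/k$, our bounds only place the exponent between $1-1/(k-1)$ and $1-1/k$. The constant in Theorem 3.7 is large, and we have not determined the optimal joint dependence on $q$ and $\varepsilon$. Finally, the estimator comes from a minimax argument, and it is open which classes admit an efficient algorithm with the same sample size.
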